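# Additivity of Entanglement Distillation from Two-Qubit Maximally Correlated States with Limited Forward Classical Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Bell-pair yield of every two-qubit maximally correlated state, including the dephased Bell pair, at every budget of forward bits. Joint processing with further copies, or with any other finite-dimensional state, gives no gain. The reference of such a state holds one of two pure signals, and we prove that a pure qubit memory then solves the information bottleneck for every prior. This case is exceptional. Every other finite family of distinct qubit signals that do not all commute has a prior and a communication price at which a weakly entangled erased pair, worthless alone at that price, gives a strict gain. From any two noncommuting qubit signals that are not both pure, we obtain a fixed degradable state and a budget at which no finite block length is optimal.

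---

Which shared states become cheaper to distill when another state is processed alongside them? With free forward communication, coherent information gives the yield of a degradable state [1,2]. Under a budget of $c$ forward bits per copy, the general formula involves blocks of unbounded length [3–5]. Polloreno recently showed that blocks can help a degradable state [6]. That construction pairs a helper with a data state whose reference holds one of three pure qubit signals, two of them nearly equal. We ask which signals admit a helper at all.

The smallest case, two pure signals, contains the dephased Bell pair. There Wilde found the initial slope of the trade-off and the price above which distillation does not pay, and left the rest of the curve open [5]. We will find that curve, show that no helper improves it, and construct a helper for every other noncommuting family of distinct qubit signals.

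All systems are finite dimensional, logarithms are base two, and $[v]=|v\rangle\langle v|$. A *data state* $N$ has purification

$$|\psi_N\rangle=\sum_i\sqrt{w_i}\,|i\rangle_A|i\rangle_{B_1}|\varphi_i\rangle_{B_2R}.\tag{1}$$

Bob holds $B_1B_2$, and $\varphi_i$ purifies the signal $\sigma_i$ on the reference $R$. The state is degradable because Bob can read $i$ and prepare $\sigma_i$. Pure signals $\sigma_i=[\phi_i]$ give the maximally correlated states.

Let $E^{(n)}(c)$ be the yield per copy when Alice preprocesses blocks of $n$ copies, with asymptotic coding afterward. Write $E_{\rm sep}=E^{(1)}$, and $E_{\rm coll}$ for the unrestricted yield. The support $\mathcal S$, defined in Eq. (10), is the best one-copy value of ebits minus $\mu$ times forward bits. A *helper* for $N$ is a state $L$ with $\mathcal S(N\otimes L)>\mathcal S(N)+\mathcal S(L)$.

For two pure signals put $\gamma=|\langle\phi_0|\phi_1\rangle|$. A mixture of two rays with weights $w_0,w_1$ and overlap $x$ has entropy

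$$g(x)=h_2\!\left(\frac{1+\sqrt{1-4w_0w_1(1-x^2)}}{2}\right),$$

where $h_2$ is the binary entropy. For $0\le d\le1$ define

$$c(d)=g(\gamma d)-g(d),\qquad e(d)=H(w)-g(\gamma d).\tag{2}$$

**Theorem 1.** Let $N$ have two pure signals and a positive prior. At every price and for every bipartite state $L$,

$$\mathcal S(N\otimes L)=\mathcal S(N)+\mathcal S(L),\qquad \mathcal S(N)=\max_{0\le d\le1}\,[e(d)-\mu c(d)].\tag{3}$$

If $\gamma<1$, then $E_{\rm sep}(c(d))=E_{\rm coll}(c(d))=e(d)$ for every $d$. For all $\gamma$, both yields equal $e(1)$ at budgets $c\ge c(1)$.

We prove this after solving the associated bottleneck. For a Bell pair with phase-flip probability $0<\epsilon<1/2$, the curve is

$$c=h_2(a*\epsilon)-h_2(a),\qquad E=1-h_2(a*\epsilon),\qquad 0\le a\le\tfrac12,$$

where $a*\epsilon=a+\epsilon-2a\epsilon$. This is also the one-way trade-off between secret key and public discussion for a doubly symmetric binary source [7].

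### A pure qubit solves the bottleneck for two pure signals.

A *memory* $V$ is prepared in a state $\omega_i$ from the label $Y=i$, independently of $R$ given $Y$. With $\kappa=1+\mu$, its bottleneck score [5,8] and the associated offset are

$$j_\kappa(V)=\kappa I(R:V)-I(Y:V),\qquad b_N=H(w)-\kappa I(Y:R).\tag{4}$$

Conditional independence gives

$$b_N+j_\kappa(V)=\kappa H(Y|RV)-\mu H(Y|V).\tag{5}$$

A *flagged pure preparation* is a memory $V=XP$ in which $X$ is classical and $P$ is pure given $X$ and $Y$. We denote its best score by $\mathsf J^{\rm fp}_\kappa$, and the best score of a classical memory by $\mathsf J^{\rm cl}_\kappa$. Wilde's Conjecture 8.10 asserts that flagged pure preparations are optimal for pure signals [5]. Reference [6] refutes it with three labels. With two labels it holds, and even the flag is unnecessary.

**Theorem 2.** For two pure signals, any positive prior and any memory $V$, let $d\in[0,1]$ solve $g(d)=I(Y:V)$. Then

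$$I(Y:RV)\ge g(\gamma d).$$

Two pure qubit memory states with overlap $d$ attain equality.

*Proof.* The equality claim follows from the definition of $g$. For the inequality, take the overlap real and assume $\gamma>0$, since $\gamma=0$ is immediate. Put $K_i=\sqrt{w_i\omega_i}$ and

$$G=\begin{pmatrix}K_0^2&0\\0&K_1^2\end{pmatrix},\qquad T=\begin{pmatrix}0&K_0K_1\\K_1K_0&0\end{pmatrix}.$$

The state of $RV$ is $WW^\dagger$ for the block row $W=(\phi_0\otimes K_0,\ \phi_1\otimes K_1)$, and $W^\dagger W=G+\gamma T$. Hence

$$H(Y|RV)=S(G)-S(G+\gamma T)=D(G+\gamma T\,\|\,G).$$

Setting $\gamma=1$ gives $H(Y|V)$.

*One function determines every overlap.* Let $\ell(z)=\operatorname{Tr}(zT-G)_+$, the trace of the positive part. This function is convex, and conjugation by $I\oplus(-I)$ shows that it is even. It vanishes on $[-1,1]$ because $G\pm T\ge0$. Frenkel's formula [9], in the form of Ref. [10], states that density matrices satisfy

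$$(\ln2)\,D(\alpha\|\beta)=\int_1^\infty\left[\frac{\operatorname{Tr}(\alpha-u\beta)_+}{u}+\frac{\operatorname{Tr}(\beta-u\alpha)_+}{u^2}\right]du .$$

Take $\alpha=G+\gamma T$ and $\beta=G$. Substitute $z=\gamma/(u-1)$ in the first term and $z=\gamma u/(u-1)$ in the second. The terms become integrals of $\ell$ against $\gamma^2/[z^2(z\pm\gamma)]$, so

$$(\ln2)\,H(Y|RV)=\int_1^\infty k_\gamma(z)\ell(z)\,dz,\qquad k_\gamma(z)=\frac{2\gamma^2}{z(z^2-\gamma^2)}.\tag{6}$$

*The prior limits the growth of $\ell$.* Fix $z>0$ at which $\ell$ is differentiable. Split $\Lambda=zT-G=\Lambda_+-\Lambda_-$ into positive and negative parts, and let $\Pi$ project onto the support of $\Lambda_+$. Since $\ell(z')\ge\operatorname{Tr}\Pi(z'T-G)$ with equality at $z'=z$, we have $\ell'(z)=\operatorname{Tr}\Pi T$.

Let $J_0,J_1$ project onto the two blocks. Then $zT=J_0\Lambda+\Lambda J_0-2J_0\Lambda J_0$, and therefore

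$$\tfrac12z\ell'=\operatorname{Tr}(\Lambda_+J_0\Pi^\perp J_0)+\operatorname{Tr}(\Lambda_-J_0\Pi J_0).$$

Because $\Lambda_+\Pi^\perp=\Lambda_-\Pi=0$, subtracting a scalar from $J_0$ changes neither term. Subtract a real $\theta$ in the first and $1-\theta$ in the second, then bound $\Pi$ and $\Pi^\perp$ by $I$. This gives

$$\tfrac12z\ell'\le\operatorname{Tr}\Lambda_+[(1-\theta)^2J_0+\theta^2J_1]+\operatorname{Tr}\Lambda_-[\theta^2J_0+(1-\theta)^2J_1].$$

The diagonal blocks of $\Lambda$ have traces $-w_i$, so $\operatorname{Tr}\Lambda_-J_i=\operatorname{Tr}\Lambda_+J_i+w_i$. The right side thus equals $\theta^2(w_0+\ell)+(1-\theta)^2(w_1+\ell)$. Minimizing over $\theta$ yields

$$z\ell'\le\frac{2(w_0+\ell)(w_1+\ell)}{1+2\ell}.\tag{7}$$

This holds almost everywhere and $\ell$ is Lipschitz. Taking a logarithmic derivative shows that

$$r(z)=\frac{[w_0+\ell(z)][w_1+\ell(z)]}{z^2}\quad\text{is nonincreasing for }z>0.\tag{8}$$

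*The curves cross at most once.* Let $\ell_d$ and $r_d$ belong to the pure memory with overlap $d$. The eigenvalues $s$ of its $2\times2$ problem obey $(w_0+s)(w_1+s)=w_0w_1d^2z^2$, so

$$r_d(z)=w_0w_1\max\{z^{-2},d^2\}.$$

Always $r(z)\ge w_0w_1z^{-2}$. Hence $\ell(z)<\ell_d(z)$ exactly when $r(z)<w_0w_1d^2$. By Eq. (8) there is $z_*\in[1,\infty]$ with $\ell\ge\ell_d$ below $z_*$ and $\ell<\ell_d$ above it.

The two memories have the same $H(Y|V)$, so $\int k_1(\ell-\ell_d)\,dz=0$. The ratio

$$\varrho(z)=\frac{k_\gamma(z)}{k_1(z)}=\gamma^2\,\frac{z^2-1}{z^2-\gamma^2}\tag{9}$$

is nondecreasing and at most $\gamma^2$. Extend it to the endpoints by limits. Then

$$\int_1^\infty k_\gamma(\ell-\ell_d)\,dz=\int_1^\infty[\varrho(z)-\varrho(z_*)]\,k_1(\ell-\ell_d)\,dz\le0 .$$

Equation (6) now gives $H(Y|RV)\le H(w)-g(\gamma d)$. ∎

### Distillation with an arbitrary partner.

We use the static capacity theorem [4] in the form of Theorems 3.1 and 5.1 of Ref. [5]. An instrument has maps $A\to DP$ indexed by a public outcome $X$. Alice keeps $P$ and transfers $D$, which yields $-S(D|BX)$ ebits for $I(DX:R|B)$ forward bits.

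Give the net rates $(C,Q,E)$ of bits, qubits and ebits the weights $(\lambda,1+2\mu,1)$, with $\mu\ge0$ and $\mu\le\lambda\le1+\mu$. The one-copy region has support $\mathcal S=\sup s$, where

$$s=-S(D|BX)-\lambda I(X:R|B)-\mu I(D:R|BX).\tag{10}$$

The capacity region is closed and is determined by the supports $\mathcal S_\infty(\rho)=\sup_n\mathcal S(\rho^{\otimes n})/n$. Product instruments make $\mathcal S$ superadditive, and keeping everything gives $\mathcal S\ge0$. Distillation uses $\lambda=\mu$, for which

$$E^{(n)}(c)\le\frac{\mathcal S(\rho^{\otimes n})}{n}+\mu c,\qquad E_{\rm coll}(c)\le\mathcal S_\infty(\rho)+\mu c.\tag{11}$$

For every data state and all these weights, Lemma 1 (End Matter) gives

$$\mathcal S(N)=b_N+\mathsf J^{\rm fp}_\kappa,\qquad \mathcal S(N\otimes L)\le b_N+\sup_Vj_\kappa(V)+\mathcal S(L).\tag{12}$$

For pure signals the equality is due to Wilde [5] and the inequality to Polloreno [6].

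*Proof of Theorem 1.* By Theorem 2 and Eq. (5), every memory scores at most as much as the pure qubit with the same $H(Y|V)$. Thus $\sup_Vj_\kappa(V)=\mathsf J_\kappa^{\rm fp}$, and Eq. (12) with superadditivity proves Eq. (3). Induction on the number of copies gives $\mathcal S_\infty(N)=\mathcal S(N)$.

The isometry $|i\rangle\mapsto|i\rangle_D|u_i\rangle_P$ with $\langle u_0|u_1\rangle=d$ yields $e(d)$ ebits for $c(d)$ bits. It remains to show that each such point is optimal.

Let $\Phi(u)$ be the largest $H(Y|RV)$ subject to $H(Y|V)=u$. Flagged mixtures of memories are memories, so $\Phi$ is concave. Theorem 2 gives $\Phi(H(w)-g(d))=e(d)$, so $\Phi$ is nondecreasing with $\Phi(0)=0$. Equations (6) and (9) give $\Phi(u)\le\gamma^2u$. Every point of its graph therefore has a supporting line of slope $t\in[0,\gamma^2]$.

If $\gamma<1$, the corresponding $d$ attains the maximum in Eq. (3) at $\mu=t/(1-t)$. Equation (11) then gives $E_{\rm coll}(c(d))\le e(d)$. For any $\gamma$, the price $\mu=0$ bounds the yield by $e(1)$ at all budgets. ∎

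The same supports determine the whole static capacity region of $N$. It is the convex hull of the points $(0,-c(d)/2,\ e(d)+c(d)/2)$, plus the cone generated by teleportation, dense coding and entanglement distribution.

### Every other noncommuting qubit family has a helper.

Fix $\mu>0$. Let $M_p$ be the state $\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle$ with Bob's half erased with probability $1/(2\kappa)$. This probability is below $1/2$, so $M_p$ is degradable.

For a pure state of entanglement $h$ erased with probability $\varepsilon$, the capacity region is the convex hull of $0$ and $(0,-\varepsilon h,(1-\varepsilon)h)$, plus the same cone (Theorem 6.3 of Ref. [5]). Its support is $h\max\{0,1-2\kappa\varepsilon\}$. Every power of $M_p$ therefore has zero support at the chosen price.

**Theorem 3.** Consider a finite family of distinct signals of either of two kinds:

1. qubit states that do not all commute, other than a pair of pure states;
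2. linearly dependent pure states in any dimension.

There are a positive prior, a price $\mu>0$ and $p>0$ for which $\mathcal S(N\otimes M_p)>\mathcal S(N)$, although $\mathcal S(M_p)=0$.

Together with Theorem 1, this identifies pairs of pure states as the only noncommuting families of distinct qubit signals that never admit a helper.

As in Ref. [6], the helper supplies a rare coin flip whose record Alice does not hold. We compare entropies through their logarithmic singularities [11]. If $\Pi^\perp_\alpha$ projects onto the kernel of a density matrix $\alpha$, then for any density matrix $\beta$,

$$S((1-p)\alpha+p\beta)=S(\alpha)+\operatorname{Tr}(\Pi^\perp_\alpha\beta)\,p\log(1/p)+O(p).\tag{13}$$

Indeed, the slopes of the eigenvalues that vanish at $p=0$ sum to this trace. We call the trace the *rate* of the entropy.

Take an optimal flagged pure preparation, with joint probabilities $m_{xi}=w_i\nu(x|i)$ and unit vectors $u_{xi}\in P_0$. Label $i$ *occurs* in branch $x$ if $m_{xi}>0$. A branch is *constant* if all labels occurring in it have the same ray.

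Select a branch $x_*$, a label $k$ occurring in it, and a unit vector $v\perp u_{x_*k}$ in the span of that branch's rays. Let $\Pi_*$ project onto the support of the branch's $RP_0$ state, and put

$$m=m_{x_*k},\qquad f=\operatorname{Tr}[\Pi_*(\sigma_k\otimes[v])].$$

Enlarge the memory to $P=P_0\oplus P_0'$, with primes marking an orthogonal copy. Set $\bar u_{xi}=u'_{xi}$, except that

$$\bar u_{x_*k}=a\,u'_{x_*k}+\sqrt{1-a^2}\,v,\qquad 0\le a\le1 .$$

Since $\bar u_{xi}\perp u_{xi}$, the maps

$$|i,0\rangle\mapsto\sqrt{\nu(x|i)}\,|i\rangle_D|u_{xi}\rangle_P,\qquad |i,1\rangle\mapsto\sqrt{\nu(x|i)}\,|i\rangle_D|\bar u_{xi}\rangle_P$$

form an instrument on Alice's data and helper registers.

Let $Z$ be Bob's half of the helper before erasure, and let $V=XP$. The helper's reference receives $Z$ with probability $1/(2\kappa)$ and a flag otherwise. For each fixed label Alice keeps her whole helper share, which scores zero. The equality case of Eq. (16) in the End Matter therefore gives

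$$\begin{aligned}s&=b_N+j_\kappa(V)-\tfrac12I(Y:Z|RV)\\&=\text{const}+\mu S(V)-(\mu+\tfrac12)S(RV)-\tfrac12S(RVZ)+\tfrac12h_2(p).\end{aligned}\tag{14}$$

Here we used $S(P|XY)=-S(Z|RVY)=h_2(p)$. The constant does not depend on $p$, and $s=\mathcal S(N)$ at $p=0$.

By Eq. (13), $S(V)$ has rate $1-m(1-a^2)$ and $S(RV)$ has rate $1-m(1-a^2)f$. The rate of $h_2(p)$ is one.

For $S(RVZ)$, write $\sigma_i=\sum_b[\xi_{ib}]$ with nonzero orthogonal vectors $\xi_{ib}$. The entropy equals that of the Gram matrix of the vectors

$$\sqrt{m_{xi}}\,|x\rangle|\xi_{ib}\rangle\left(\sqrt{1-p}\,|u_{xi}\rangle|0\rangle+\sqrt p\,|\bar u_{xi}\rangle|1\rangle\right),\qquad m_{xi}>0.$$

This matrix is $(1-p)\mathsf G+p\mathsf G'$, where $\mathsf G$ is its value at $p=0$. If $J$ projects onto the indices of the selected pair $(x_*,k)$, then

$$\mathsf G'=\mathsf G-(1-a)(J\mathsf G+\mathsf GJ-2J\mathsf GJ).$$

The rate is thus $2m(1-a)\pi$, where $\pi=\operatorname{Tr}(\Pi_{\mathsf G}^\perp J\mathsf GJ)/m$. We have $0\le\pi<1$: the positive matrix $J\mathsf GJ$ has trace $m$, and $\operatorname{Tr}(\mathsf GJ\mathsf GJ)>0$ shows that it is not supported in the kernel of $\mathsf G$.

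Choosing $a=\pi$ and adding the rates in Eq. (14) gives

$$\begin{aligned}\mathcal S(N\otimes M_p)&\ge\mathcal S(N)+\Gamma\,p\log(1/p)+O(p),\\ \Gamma&=m(1-\pi)\left\{(1+\pi)\left[(\mu+\tfrac12)f-\mu\right]-\pi\right\}.\end{aligned}\tag{15}$$

Either of the following conditions makes $M_p$ a helper for all small $p$.

**(A)** Two labels $k,l$ occur in one branch with different rays, and $\operatorname{supp}\sigma_k\subseteq\operatorname{supp}\sigma_l$. Choose $v$ in the span of those rays. Then $f=1$ and $\Gamma=m(1-\pi)^2/2>0$.

**(B)** The block of $\mathsf G$ belonging to $x_*$ is nonsingular, and $f\ge2\mu$. Then $\pi=0$ and $\Gamma\ge m\mu f>0$.

*Proof of Theorem 3.* It suffices to find a gain on a subfamily. The support $\mathcal S(N)$ and the score of a fixed instrument are continuous in the prior (Lemma 1), so the gain survives when the other labels receive small positive weights. Whenever $\mathsf J^{\rm fp}_\kappa>\mathsf J^{\rm cl}_\kappa$, every optimal preparation has a nonconstant branch. Three cases cover the theorem, since any three pure qubit states are linearly dependent.

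*A noncommuting qubit pair with a mixed member.* Lemma 3(b) or (c) supplies a prior and price with $\mathsf J^{\rm fp}_\kappa>\mathsf J^{\rm cl}_\kappa$. A mixed qubit state has full support, so a nonconstant branch satisfies (A).

*Two nonorthogonal pure qubit signals and a mixed one.* For small $\mu>0$, Lemma 3(a) gives $\mathsf J^{\rm fp}_\kappa>\mathsf J^{\rm cl}_\kappa$ on the pure pair. By continuity this persists when the mixed signal has small positive weight. For small $\mu$, Lemma 2 also makes the mixed label occur in every branch. A nonconstant branch again satisfies (A).

*Dependent pure signals.* Take a minimal dependent subfamily $\phi_1,\dots,\phi_n$, where $n\ge3$. It has a relation $\sum_i\alpha_i\phi_i=0$, unique up to scale, with every $\alpha_i\ne0$. The graph joining nonorthogonal signals is connected, since otherwise the relation would split into smaller ones. Let $\gamma_0$ be the least nonzero overlap, and let $\beta>0$ be the least eigenvalue of the Gram matrix of $\phi_2,\dots,\phi_n$. Choose $\mu>0$ with

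$$\kappa(1-\gamma_0^2)<1,\qquad 2\mu\le\beta/(n-1).$$

Take a positive prior close to the uniform prior on one nonorthogonal pair. Lemma 3(a) and continuity give a nonconstant branch, with rays $u_i$. By Lemma 2 all $n$ labels occur in it.

The vectors $\phi_i\otimes u_i$ are independent. Indeed, a relation $\sum_ia_i\phi_i\otimes u_i=0$ forces $a_iu_i=\alpha_iy$ for a single vector $y$, and $y\ne0$ would make the branch constant.

Now put $v_i=u_1-\langle u_i|u_1\rangle u_i$. Then $v_i\perp u_i$, $v_1=0$, and some $v_i$ is nonzero. The vector

$$\zeta=\sum_i\alpha_i\phi_i\otimes v_i=-\sum_i\alpha_i\langle u_i|u_1\rangle\,\phi_i\otimes u_i$$

lies in the range of $\Pi_*$. Select the label $k$ and vector $v=v_k/\|v_k\|$ that maximize $f$ among nonzero $v_k$. The triangle and Cauchy–Schwarz inequalities give

$$\beta\sum_i|\alpha_i|^2\|v_i\|^2\le\|\zeta\|^2=\|\Pi_*\zeta\|^2\le(n-1)f\sum_i|\alpha_i|^2\|v_i\|^2 .$$

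Hence $f\ge2\mu$, and (B) holds. ∎

### A mixed signal can defeat every block length.

Condition (A) needs only the supports of the signals and two different rays. We can therefore apply it to optimizers on many copies without computing them.

**Theorem 4.** Let $\sigma_0,\sigma_1$ be noncommuting qubit states, not both pure. There are a prior and a price $\mu>0$ with the following property. For every sufficiently small $p>0$, the degradable state $\rho=\tfrac12N\oplus\tfrac12M_p$, whose sector both parties can read, has a budget $c_*$ such that

$$E^{(n)}(c_*)<E_{\rm coll}(c_*)\qquad\text{for every }n.$$

One example has $\sigma_0=([0]+[+])/2$, $\sigma_1=[0]$, equal priors and any $2<\mu<3$. Its state $\rho$ acts on $\mathbb C^4\otimes\mathbb C^6$.

*Proof.* Label the signals so that $\sigma_0$ is mixed. Choose the prior and price from Lemma 3(b) or (c), and set $\lambda=\mu$. The example falls under (b), with $F=3/4$ and $\alpha=1/2$.

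We first show that each $N^{\otimes k}$ is helped by $M_p$ for all $p$ below a threshold depending on $k$. For a classical memory $X$, the usual chain-rule argument [12] gives

$$I(R^k:X)\le\sum_iI(R_i:XY_{<i}),\qquad I(Y^k:X)=\sum_iI(Y_i:XY_{<i}).$$

Its score is thus at most $k\mathsf J_\kappa^{\rm cl}<k\mathsf J_\kappa^{\rm fp}$. An optimal preparation for $N^{\otimes k}$ must therefore have a nonconstant branch.

If both signals are mixed, all product signals have full support and (A) holds. If $\sigma_1$ is pure, then $\kappa(1-F)<1$. By Lemma 2, changing a $1$ to a $0$ in an occurring string gives another occurring string. Every branch thus contains the all-zero string, whose signal has full support, and again (A) holds.

Put $a_k=\mathcal S(N^{\otimes k})$ and $a_\infty=\sup_ka_k/k=\lim_ka_k/k$. If some $k$ has $a_k=ka_\infty$, fix it and take $p$ small enough that $\mathcal S(N^{\otimes k}\otimes M_p)>a_k$. If there is no such $k$, any $0<p<1$ will do.

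The support of $\rho^{\otimes n}$ is the mean support of the $2^n$ words in $N$ and $M_p$, by the sector argument of Ref. [6]. Alice reaches this mean by reading the word. For the upper bound, measuring the reference's copy of the word leaves the first term of Eq. (10) unchanged and cannot increase either penalty. Bob knows the word, so the resulting score is an average of scores on words.

Suppose $\mathcal S(\rho^{\otimes n})=n\mathcal S_\infty(\rho)$. Then $\mathcal S(\rho^{\otimes rn})=r\mathcal S(\rho^{\otimes n})$ for all $r$. Superadditivity holds word by word, and every word has positive probability. Hence $\mathcal S$ is additive on every concatenation of words of length $n$.

The all-data words give $a_{rn}=ra_n$, so $a_n=na_\infty$ and the integer $k$ above exists. Concatenating $k$ data words with one helper word gives

$$\mathcal S(N^{\otimes kn}\otimes M_p^{\otimes n})=kna_\infty .$$

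But the left side is at least $\mathcal S(N^{\otimes k}\otimes M_p)+(n-1)a_k>kna_\infty$. This contradiction proves $\mathcal S(\rho^{\otimes n})/n<\mathcal S_\infty(\rho)$ for every $n$.

Finally, take block instruments whose scores per copy tend to $\mathcal S_\infty(\rho)$. Their costs per copy lie between zero and twice the logarithm of the reference dimension, so a subsequence converges to some $c_*$. Closedness of the region gives $E_{\rm coll}(c_*)=\mathcal S_\infty(\rho)+\mu c_*$. Equation (11) completes the proof. ∎

### Discussion.

Dephasing channels have single-letter trade-offs, and Ref. [13] proposed the corresponding problem for shared states. Theorem 1 settles it for Schmidt-aligned qubit dephasing, the case left open in Sec. 9 of Ref. [5]. The reduction to a qubit memory is not automatic. The squashed entanglement of the same dephased Bell pair has no finite-dimensional optimal extension [14].

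For equal priors, channel duality [15] turns Theorem 2 into Mrs. Gerber's lemma [16] for binary symmetric noise with quantum side information. This is a special case of the information-combining problem of Ref. [17], and it can also be deduced from Frenkel's formula and the classical lemma. Equation (7) is the step that handles arbitrary priors and removes the flag.

Erasure channels are established assistants for quantum capacity [18,19]. Our helper's erasure probability is tuned to the price. Unlike the helper of Ref. [6], it is distillable when communication is free.

Reference [20] constructs, for each block length, a channel that needs longer blocks. Theorem 4 uses one degradable state for all lengths. Its proof exploits the fluctuating number of helpers in a block, gives no computable threshold for $p$, and does not decide whether $N$ alone is additive.

We have not classified commuting families or linearly independent families of three or more pure signals. Our converse also assumes that all messages go from Alice to Bob. Whether replies can improve the curve in Eq. (2), when bits in both directions are charged, remains open.

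## End Matter

### Reduction to memories in Eq. (12).

The converse below follows Ref. [6]. We include it, together with the normal form of Ref. [5], because our signals may be mixed.

**Lemma 1 (Reduction).** Equation (12) holds for every data state and every partner. Both $\mathsf J_\kappa^{\rm fp}$ and $\mathsf J_\kappa^{\rm cl}$ are attained and are continuous in the prior.

*Proof.* Put $V=XP$ and $\eta=\lambda-\mu\in[0,1]$. For any input state, purity of $DPBR$ given $X$ rewrites Eq. (10) as

$$s=b+\kappa I(R:V)-S(P|X)-(1-\eta)I(B:X)-\eta I(BR:X).$$

The constant $b=S(A)-\kappa I(A:R)$ is additive and equals $b_N$ on a data state.

Apply an instrument to $N\otimes L$, and let $R$ again denote the data reference. Measure $B_1$ to obtain $Y$, which leaves the state of $RR_LV$ unchanged. Given $Y=i$, Alice has applied an instrument to $L$ with the ancilla $|i\rangle$. Call its score $s_i$, so that $s_i\le\mathcal S(L)$.

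The partner's reference is independent of $YR$, and $R$ decouples given $Y$. Therefore

$$I(RR_L:V)=I(R:V)+I(R_L:V|Y)-I(Y:R_L|RV).$$

Also $S(P|X)=I(Y:P|X)+S(P|XY)$. Data processing gives

$$\begin{aligned}I(B_1B_2B_L:X)&\ge I(Y:X)+I(B_L:X|Y),\\ I(B_1B_2RB_LR_L:X)&\ge I(Y:X)+I(B_LR_L:X|Y).\end{aligned}$$

Combining these relations yields

$$s\le b_N+j_\kappa(V)-\kappa I(Y:R_L|RV)+\sum_iw_is_i,\tag{16}$$

which proves the inequality in Eq. (12). If $D$ holds a copy of the label, tracing it out already dephases $B_1$. Both data-processing steps are then equalities, and so is Eq. (16).

Now take $L$ trivial. The maps $|i\rangle\mapsto\sqrt{\nu(x|i)}\,|i\rangle_D|u_{xi}\rangle_P$ attain $b_N+j_\kappa(XP)$ for any flagged pure preparation. For a general instrument $\sum_iw_is_i=-S(P|XY)$, so

$$s\le b_N+\kappa I(R:XP)-I(Y:X)-S(P|X).$$

For every pair $(x,i)$, sample an eigenvector of the conditional state of $P$ according to its eigenvalues. Let $U$ be the table of these samples, drawn independently of $XY$. Prepare $P$ from the table and use $XU$ as the flag. This leaves $I(Y:X)$ unchanged, cannot lower $I(R:XP)$, and cannot raise $S(P|X)$. The new memory is pure given $XUY$, so the bound is at most $b_N+j_\kappa(XUP)\le b_N+\mathsf J_\kappa^{\rm fp}$.

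The rays of a branch span at most $|Y|$ dimensions. Apart from a term fixed by the prior, the score is an average of a function of each branch's posterior and rays. Carathéodory's theorem preserves the prior and the score with $|Y|+1$ flags. Both optima are therefore maxima of a jointly continuous function over a fixed compact set. ∎

### Optimal preparations in Theorems 3 and 4.

**Lemma 2 (Labels spread).** In an optimal flagged pure preparation, suppose label $i$ occurs in branch $x$. If $w_k>0$ and $\kappa\operatorname{Tr}(\Pi^\perp_{\sigma_i}\sigma_k)<1$, then label $k$ also occurs there.

*Proof.* Otherwise, let label $k$ prepare the flag $x$ and the ray $u_{xi}$ with probability $p$, and act as before with probability $1-p$. The preparation is still flagged pure. Its score is

$$j_\kappa(V)=\kappa S(R)+\mu S(V)-\kappa S(RV)+S(V|Y).$$

By Eq. (13), $S(V)$ has rate zero and $S(V|Y)$ has rate $w_k$. The original support of $RV$ contains $\operatorname{supp}\sigma_i\otimes|x\rangle|u_{xi}\rangle$, so $S(RV)$ has rate at most $w_k\operatorname{Tr}(\Pi^\perp_{\sigma_i}\sigma_k)$. The score increases for small $p$, contradicting optimality. ∎

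Theorem 8.6 of Ref. [5] gives an example in which a pure quantum memory beats every classical one. We need this advantage for whole families.

**Lemma 3 (Advantage over classical memories).** For two labels, $\mathsf J^{\rm fp}_\kappa>\mathsf J^{\rm cl}_\kappa$ in each of these cases.

(a) The signals are pure with overlap $0<\gamma<1$, the prior is positive, and $1<\kappa<1/(1-\gamma^2)$.

(b) The signals $\sigma_0>0$ and $\sigma_1=[\phi]$ do not commute, the prior is positive, and

$$1-F<\frac1\kappa<\frac{w_1(1-\alpha)}{w_1+\alpha w_0},\qquad F=\langle\phi|\sigma_0|\phi\rangle,\quad \alpha=\frac1{\langle\phi|\sigma_0^{-1}|\phi\rangle}.$$

This interval is nonempty when $w_1$ is close to one.

(c) Both signals are invertible and do not commute, for a suitable positive prior and $\kappa>1$.

*Proof.* Consider a constant branch with positive posterior $q$. Put $\bar\sigma=q_0\sigma_0+q_1\sigma_1$ and $\Delta=\sigma_0-\sigma_1$. With the inverse taken on the support, define

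$$\tau(q)=q_0q_1\operatorname{Tr}(\Delta\bar\sigma^{-1}\Delta).$$

Replace the branch's ray by two rays with overlap $1-p$. Then $S(P)$ has rate $2q_0q_1$. For the block row $K=(\sqrt{q_0\sigma_0},\sqrt{q_1\sigma_1})$, the entropy of $RP$ is that of

$$(1-p)K^\dagger K+p\,(q_0\sigma_0\oplus q_1\sigma_1).$$

The support projector of $K^\dagger K$ is $K^\dagger\bar\sigma^{-1}K$, so the rate of $S(RP)$ is

$$1-\sum_iq_i^2\operatorname{Tr}(\sigma_i\bar\sigma^{-1}\sigma_i)=2q_0q_1[1-\tau(q)].$$

In particular $\tau\le1$. The branch score changes at rate $2q_0q_1[\kappa\tau(q)-1]$. Thus a constant branch can be improved whenever $\kappa\tau(q)>1$.

For (a) and (b), suppose a classical memory attained $\mathsf J_\kappa^{\rm fp}$. By Lemma 2 both labels occur in each of its branches.

In (a), linear independence gives $\langle\phi_i|\bar\sigma^{-1}|\phi_i\rangle=1/q_i$, so $\tau=1$. Every branch can be improved, a contradiction.

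In (b), the Sherman–Morrison formula gives $\langle\phi|\bar\sigma^{-1}|\phi\rangle=1/(q_1+\alpha q_0)$. Since $[\phi]=\bar\sigma-q_0\Delta$, it follows that

$$\tau(q)=\frac{q_1(1-\alpha)}{q_1+\alpha q_0}.$$

This increases with $q_1$. Some branch has $q_1\ge w_1$ and can be improved, again a contradiction. As $\phi$ is not an eigenvector of $\sigma_0$, Cauchy–Schwarz gives $\alpha<F$, which proves the claim about the interval.

For (c), let $r_a$ be the eigenvalues of $\bar\sigma$. In its eigenbasis,

$$\tau(q)=q_0q_1\sum_{a,b}|\Delta_{ab}|^2\,\frac{r_a+r_b}{2r_ar_b}.$$

Compare this with

$$\tau_{\rm cl}(q)=q_0q_1\sum_{a,b}|\Delta_{ab}|^2\,\frac{\ln r_a-\ln r_b}{r_a-r_b},$$

where the quotient is $1/r_a$ if $r_a=r_b$. The logarithmic mean of distinct positive numbers exceeds their harmonic mean. Since $\Delta$ does not commute with $\bar\sigma$, we have $\tau_{\rm cl}(q)<\tau(q)$ at every positive $q$.

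The function $\tau_{\rm cl}$ is continuous, vanishes at both endpoints and is positive between them. Let $w$ maximize it, and choose $\tau_{\rm cl}(w)<1/\kappa<\tau(w)$. The function $\Psi(q)=\kappa S(\bar\sigma)-h_2(q_0)$ then satisfies

$$(\ln2)\,\Psi''=\frac{1-\kappa\tau_{\rm cl}(q)}{q_0q_1}>0 .$$

A classical memory with posteriors $q^x$ scores $\Psi(w)-\sum_x\Pr(x)\Psi(q^x)\le0$. Splitting the constant memory at $w$ into two nearby rays gives a positive score, because $\kappa\tau(w)>1$. ∎
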